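# The exact $L_p$ risk of nonparametric M-estimation for spatial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel M-estimator of a regression function at a point, with a bounded monotone score. The data come from a stationary random field on $\mathbb Z^N$ whose strong mixing coefficients are at most $A\min(|E|,|E'|)\operatorname{dist}(E,E')^{-N\gamma}$ and whose covariates satisfy a two-site bound. For every $p\ge2$, every $\gamma>0$ and every bandwidth with $h\to0$ and $nh^d\to\infty$, we determine, up to constants, the largest $L_p$ risk among such fields with a given regular marginal law. We do this for the estimator truncated to a compact interval and, for location scores and responses of tail index $\kappa$, for the untruncated estimator. Sharp mixing thresholds for the classical rate follow.

*Keywords:* Worst-case risk, M-estimator, Random field, Strong mixing, Fuk–Nagaev inequality.

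*MSC:* 62G08, 62G35, 62M40, 60G60.

## 1 Introduction

Lattice data are usually dependent and often contain gross errors, so M-estimators are natural tools for spatial regression. Kernel smoothing of mixing random fields goes back to Tran (1990), and Collomb and Härdle (1986) is an early study of robust smoothing under dependence. For random fields, the kernel M-estimator was studied by Gheriballah et al. (2010), and conditional quantiles by Hallin et al. (2009) and Dabo-Niang and Thiam (2010). For sequences, Crambes et al. (2008) obtained asymptotic expressions for the $L_p$ errors of robust estimators, and Lovas and Tukora (2026) gave deviation bounds for median-of-means smoothers.

The closest work is Gheriballah and Rouane (2014). For $n$ sites and $d$ covariates, they state an expansion of the mean square error and the bound
$$\|\hat\theta_x-\theta_x\|_p=O(h^2)+O\big((nh^d)^{-1/2}\big).\tag{1.1}$$
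Their argument applies the moment inequality of Gao et al. (2008) with $p$ even, and their mixing hypothesis requires a decay faster than $\operatorname{dist}^{-Np}$. To our knowledge, the literature says neither how much mixing (1.1) needs nor what the risk is when it fails. Moreover, (1.1) needs a truncation or a tail condition: under their hypotheses the left side can be infinite for independent data (Section 4.3).

Our aim is to replace (1.1) by matching upper and lower bounds. We assume a bounded monotone score, which may be discontinuous, a regular marginal law, the mixing condition (2.1) with decay $\operatorname{dist}^{-N\gamma}$, and the two-site condition (2.2). For every real $p\ge2$ we prove the following.

* Theorem 4.2 gives the exact order of the worst-case risk of the truncated estimator, for all $\gamma>0$ and all bandwidths with $h\to0$ and $nh^d\to\infty$. This includes the regimes where dependence slows the rate or destroys consistency.
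* Theorem 4.3 does the same for the untruncated estimator, for location scores and tail index $\kappa$. The classical rate holds uniformly over the fields, for all such bandwidths and marginal laws, exactly when $1/\gamma+1/\kappa\le1/p$.
* Corollary 4.1 gives the threshold for the truncated estimator at polynomial bandwidths. If the bias is $O(h^2)$ and $h\asymp n^{-1/(4+d)}$, it is $\gamma\ge\min(2,1+4/d)$ for $p=2$, and $\gamma\ge p/2+d/4$ for large $p$. The latter is about half the earlier requirement. Strictly above the threshold, Theorem 4.1 gives the exact constant.

The lower bounds concern these estimators and are not minimax bounds. We claim no sharpness for $p<2$.

Section 2 describes the model and Section 3 lists the assumptions. Section 4 states the results and reduces them to lemmas, which are proved in the Appendix.

## 2 The model

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, be a strictly stationary field in $\mathbb R^d\times\mathbb R$, and let $(X,Y)$ have its marginal law $\mu$. The field is observed on $I=\prod_{k\le N}\{1,\dots,n_k\}$, and $n=n_1\cdots n_N$. Limits are taken along a sequence of vectors $\mathbf n=(n_1,\dots,n_N)$ with $\min n_k\to\infty$ and bounded ratios $n_j/n_k$. Distances between sites use the maximum norm.

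Fix $x\in\mathbb R^d$, a score $\psi(y,t)$, which may depend on $x$, and a version $\mu(dy|u)$ of the law of $Y$ given $X=u$. The target $\theta_x$ is the zero of $\Psi(x,\cdot)$, where $\Psi(u,t)=\int\psi(y,t)\mu(dy|u)$. Put
$$K_i=K\big((x-X_i)/h\big),\qquad D=\sum_{i\in I}K_i,\qquad G(t)=\sum_{i\in I}K_i\psi(Y_i,t).$$
The M-estimator $\hat\theta_x$ is any statistic in $[-\infty,\infty]$ such that $G(t)\ge0$ for $t<\hat\theta_x$ and $G(t)\le0$ for $t>\hat\theta_x$, with $\hat\theta_x=0$ if $D=0$. The truncated estimator $\tilde\theta_x$ is its projection onto a fixed compact interval $\Theta$ containing $\theta_x$ in its interior.

Fix $\gamma>0$ and $A>1$. Let $\mathcal F$ be the class of strictly stationary fields with marginal $\mu$ that satisfy two conditions. First, for finite disjoint sets of sites $E,E'$,
$$\alpha\big(\sigma(Z_i,i\in E),\sigma(Z_j,j\in E')\big)\le A\min(|E|,|E'|)\operatorname{dist}(E,E')^{-N\gamma},\tag{2.1}$$
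where $\alpha(\mathcal U,\mathcal V)=\sup_{U\in\mathcal U,V\in\mathcal V}|P(U\cap V)-P(U)P(V)|$. Second, for $i\ne j$ and every ball $W$ centred at $x$,
$$P(X_i\in W,X_j\in W)\le A\,P(X\in W)^2.\tag{2.2}$$
Condition (2.1) is the polynomial mixing condition of Gheriballah and Rouane (2014) with the first of their two growth factors. We do not treat the second, $(|E|+|E'|+1)^{\tilde\beta}$. Condition (2.2) follows, for some $A$, from their assumptions on the densities.

## 3 Assumptions

**(H1)** $X$ has a density $f$ that is continuous and positive at $x$.

**(H2)** $\psi$ is Borel, nonincreasing in $t$, and $|\psi|\le1$.

**(H3)** $\Psi(x,\theta_x)=0$. The derivative $\partial_t\Psi$ exists near $(x,\theta_x)$, and is continuous and negative at that point. The functions $\Psi(u,\theta_x)$ and $\lambda(u)=\int\psi^2(y,\theta_x)\mu(dy|u)$ are continuous at $u=x$, and $\lambda(x)>0$.

**(H4)** $K$ is a bounded probability density with compact support.

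**(H5)** $h\to0$ and $nh^d\to\infty$.

Only $\Psi$ is differentiated, so Huber and quantile scores are allowed. The last assumption is used only for the untruncated estimator.

**(H6)** $\psi(y,t)=\chi(y-t)$. There are $\kappa,c,C>0$ such that, for $y\ge1$ and $u$ near $x$,
$$cy^{-\kappa}\le P(Y>y|X=u)\le P(|Y|>y|X=u)\le Cy^{-\kappa}.$$

Below, $c$ and $C$ are positive constants that depend neither on $\mathbf n$ nor on the field in $\mathcal F$. Inequalities are asserted for large $\mathbf n$, and $a\asymp b$ means $ca\le b\le Ca$.

## 4 Main results

Write $\delta=h^d$, $m=nh^d$, $\Gamma=-f(x)\partial_t\Psi(x,\theta_x)$, and
$$g_h(t)=\frac{EG(t)}m=\int K(z)\Psi(x-hz,t)f(x-hz)\,dz,\qquad b_h=\frac{g_h(\theta_x)}\Gamma,\qquad\sigma^2=\frac{f(x)\lambda(x)}{\Gamma^2}\int K^2.$$
The bias $b_h$ tends to $0$. It is $O(h^2)$ if $K$ is symmetric and $\Psi(\cdot,\theta_x)f$ is $C^2$ near $x$.

The effect of dependence is measured, for $p\ge2$, by
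$$T(t)=\frac nt\min\Big\{t^{-\gamma},\,(\delta^2/t)^{\gamma/(\gamma+1)}\Big\},\qquad R_p=m^{-p}\int_0^mt^{p-1}T(t)\,dt.$$
The second entry of the minimum is the smaller one exactly when $t\le t_0:=\delta^{-2/\gamma}$. Integration gives
$$R_p\asymp\begin{cases}(n^\gamma\delta)^{-1/(\gamma+1)},& m\le t_0,\\ nm^{-\gamma-1},& m>t_0,\ p>\gamma+1,\\ nm^{-p}\log(em/t_0),& m>t_0,\ p=\gamma+1,\\ nm^{-p}\delta^{2(\gamma+1-p)/\gamma},& m>t_0,\ p<\gamma+1.\end{cases}\tag{4.1}$$
Put $\tau=\min(1,T(m))$ and $\pi=\min(1,n^{-\gamma}\delta^{-1})$. Then $\pi\le\tau$, and
$$c\tau\le\min(1,R_p)\le C\pi^{1/(\gamma+1)}.\tag{4.2}$$

Let $V(t)=\int_0^tsT(s)\,ds$, so that $V(m)=m^2R_2$. For $\gamma>1$ we have $V(\infty)\le Cm\delta^{1-2/\gamma}$. We also have $T(t)\le mt^{-1-\gamma/2}$, since the two sides agree at $t_0$ and $\gamma/(\gamma+1)\le\gamma/2\le\gamma$. Hence, for every bandwidth satisfying (H5),
$$\gamma\ge p\ \Longrightarrow\ R_2=O(m^{-1})\ \text{ and }\ R_p=O(m^{-p/2}),\tag{4.3}$$
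with $o$ in place of $O$ if $\gamma>p$.

### 4.1 Mean square error and higher moments

**Theorem 4.1.** *Assume (H1)–(H5), $Z\in\mathcal F$ and $p\ge2$. If $R_2=o(m^{-1})$ and $R_p=o(m^{-p/2})$, then for $1\le p'\le p$,*
$$\|\tilde\theta_x-\theta_x\|_{p'}\sim\|b_h+\sigma m^{-1/2}\mathcal N\|_{p'},$$
*where $\mathcal N$ is standard normal. In particular, $E(\tilde\theta_x-\theta_x)^2\sim b_h^2+\sigma^2/(nh^d)$.*

**Proof.** By the mean value theorem, $(g_h(s)-g_h(t))/(t-s)\to\Gamma$ as $h\to0$ and $s,t\to\theta_x$. Fix $\eta\in(0,1]$ so small that $[\theta_x-2\eta,\theta_x+2\eta]\subset\Theta$ and that, on this interval, these quotients lie in $[\Gamma/2,2\Gamma]$ and $\partial_t\Psi(u,\cdot)$ is uniformly bounded for $u$ near $x$. Then $g_h$ has a zero $\theta_h$ with $\theta_h-\theta_x=b_h(1+o(1))$.

If $\hat\theta_x>\theta_h+u$ with $0<u\le\eta$, then $G(\theta_h+u)\ge0$, whereas $EG(\theta_h+u)\le-\Gamma mu/2$. The other side is symmetric. Lemma 4.1 below therefore gives, for every integer $r\ge1$ and without any condition on $R_2$ or $R_p$,
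$$P(|\hat\theta_x-\theta_h|>u)\le C_r\Big\{\Big(\frac{m^{-1}+R_2}{u^2}\Big)^r+T(mu)\Big\},\qquad0<u\le\eta.\tag{4.4}$$
Moreover,
$$|\tilde\theta_x-\theta_h|\le CU,\qquad U:=\min(|\hat\theta_x-\theta_h|,\eta).\tag{4.5}$$

Take $t=\theta_h+z/\sqrt m$. Then $EG(t)/\sqrt m\to-\Gamma z$, $\{G(t)<0\}\subset\{\hat\theta_x\le t\}$, and $\{\hat\theta_x<t\}\subset\{G(t)\le0\}$. By Lemma 4.2, $\sqrt m(\tilde\theta_x-\theta_h)$ converges in law to $\sigma\mathcal N$. For $2r>p$, (4.4) gives
$$\int_M^\infty z^{p-1}P(\sqrt m\,U>z)\,dz\le CM^{p-2r}+Cm^{p/2}R_p,$$
so the $p$-th powers are uniformly integrable. In a Skorokhod representation, the convergence thus holds in $L_p$. The claim follows because $\|a+\sigma\mathcal N\|_{p'}\ge\max(|a|,c)$ for all real $a$. ∎

The two lemmas used above hold under (H1)–(H5), as do all the lemmas that follow.

**Lemma 4.1.** *For $Z\in\mathcal F$, $t\in\mathbb R$ and $0<u\le1$, the probability $P(|G(t)-EG(t)|\ge\Gamma mu/2)$ is at most the right side of (4.4).*

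**Lemma 4.2.** *If $Z\in\mathcal F$, $R_2=o(m^{-1})$ and $t=t_{\mathbf n}\to\theta_x$, then $(G(t)-EG(t))/\sqrt m$ converges in law to $\Gamma\sigma\mathcal N$.*

### 4.2 Convergence in $L_p$ norm

Set
$$u_p=\min\{1,\ R_2^{1/2}+R_p^{1/p}\},\qquad v_p=|b_h|+(nh^d)^{-1/2}+u_p.$$

**Theorem 4.2.** *Under (H1)–(H5), for every $\gamma>0$ and $p\ge2$,*
$$\sup_{Z\in\mathcal F}\|\tilde\theta_x-\theta_x\|_p\asymp v_p.$$
*Moreover, if $a_{\mathbf n}>0$ and $v_p/a_{\mathbf n}$ is unbounded, there is a single field in $\mathcal F$ for which $\|\tilde\theta_x-\theta_x\|_p/a_{\mathbf n}$ is unbounded.*

By (4.2), $p$-mean consistency therefore holds uniformly over $\mathcal F$ if and only if $n^\gamma h^d\to\infty$.

**Proof.** Bound the probability in (4.4) by the minimum of $1$ and its right side, with $2r>p$, and integrate against $u^{p-1}du$. This gives $EU^p\le C\{(m^{-1}+R_2)^{p/2}+R_p\}$. Since also $U\le1$, the upper bound follows from (4.5).

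The lower bound follows from Lemma 4.3, with a single index in part (ii). For the last assertion, use the independent field if $(|b_h|+m^{-1/2})/a_{\mathbf n}$ is unbounded. Otherwise apply part (ii) to indices $\mathbf n_j$ at which $u_p/a_{\mathbf n}\ge2^j$. ∎

**Lemma 4.3.** *(i) The independent field satisfies $\|\tilde\theta_x-\theta_x\|_p\ge c(|b_h|+m^{-1/2})$.*

*(ii) Given sufficiently large indices $\mathbf n_1,\mathbf n_2,\dots$, some field in $\mathcal F$ satisfies $\|\tilde\theta_x-\theta_x\|_p\ge c2^{-j/2}u_p$ at $\mathbf n=\mathbf n_j$, for every $j$.*

**Corollary 4.1.** *Assume (H1)–(H4), $p\ge2$, $b_h=O(h^s)$ and $h\asymp n^{-1/(2s+d)}$ for some $s>0$. Put $\beta=d/(2s)$ and*
$$\gamma^*(p)=\begin{cases}(2\beta+p)/(2\beta+2-p),&p\le2\beta,\\4\beta(p-1)/(2\beta+p-2),&2\beta\le p\le2\beta+2,\\\beta+p/2,&p\ge2\beta+2.\end{cases}$$
*Then $\|\tilde\theta_x-\theta_x\|_p=O(n^{-s/(2s+d)})$ for every $Z\in\mathcal F$ if and only if $\gamma\ge\gamma^*(2)$ and $\gamma\ge\gamma^*(p)$, the second inequality being strict when $p=2\beta+2$. If both inequalities are strict, Theorem 4.1 applies.*

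**Proof.** By Theorem 4.2, the rate holds exactly when $R_2=O(m^{-1})$ and $R_p=O(m^{-p/2})$. Here $\delta\asymp m^{-\beta}$ and $n\asymp m^{1+\beta}$. By (4.1), $R_p\asymp m^{-e(\gamma)}$, with an extra factor $\log m$ only when $\gamma=p-1>2\beta$. The exponent is
$$e(\gamma)=\begin{cases}(\gamma+\gamma\beta-\beta)/(\gamma+1),&\gamma\le2\beta,\\ \gamma-\beta,&2\beta\le\gamma\le p-1,\\ p-1+\beta-2\beta(p-1)/\gamma,&\gamma\ge\max(2\beta,p-1).\end{cases}$$
This function is continuous and strictly increasing, and equals $p/2$ at $\gamma^*(p)$. Finally, $\gamma^*(p)=p-1>2\beta$ exactly when $p=2\beta+2$. ∎

### 4.3 The untruncated estimator

**Theorem 4.3.** *Assume (H1)–(H6) and $p\ge2$. If $\kappa\le p$, then $\|\hat\theta_x-\theta_x\|_p=\infty$ for the independent field and all large $\mathbf n$. If $\kappa>p$, then for every $\gamma>0$,*
$$\sup_{Z\in\mathcal F}\|\hat\theta_x-\theta_x\|_p\asymp v_p+w_p,\qquad w_p=\tau^{1/p-1/\kappa}+m^{1/\kappa}\pi^{1/p-1/\kappa}.$$
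*The upper bound does not use the lower tail bound in (H6). If $w_p=o(m^{-1/2})$, Theorem 4.1 also holds for $\hat\theta_x$.*

The first term of $w_p$ comes from a cluster of outliers that outweighs the other observations. The second comes from a nearly empty kernel window containing an outlier. The case $\kappa\le p$ includes independent data with $\chi=\tanh$, a Gaussian $X$ and an independent Cauchy $Y$. This is a counterexample to (1.1) as originally stated.

**Proof.** By (H3), the nondecreasing function $\chi$ takes both signs. Choose $c_1,y_1>0$ such that $\chi(y)\ge c_1$ and $\chi(-y)\le-c_1$ for $y\ge y_1$. For independent data, with positive probability exactly one $K_i$ is nonzero, and then $\hat\theta_x\ge Y_i-y_1$. This proves the first claim.

Let $\kappa>p$ and $r\ge\gamma+1$. By (4.2) and (4.4), $P(\hat\theta_x\notin\Theta)\le C(\tau+m^{-r})$. Fix $y_0\ge\max(2,2y_1)$ with $\Theta\subset[-y_0,y_0]$. For $y\ge y_0$, put $D_y=\sum_iK_i1\{|Y_i|>y/2\}$.

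If $\hat\theta_x>y$, then $0\le G(y)\le D_y-c_1(D-D_y)$, so $D_y\ge c_1D/2>0$. The same conclusion holds if $\hat\theta_x<-y$. Both $ED_y$ and $P(D_y>0)$ are at most $Cmy^{-\kappa}$. Splitting according to whether $D>cm$, and using Lemma 4.4, we get
$$P(|\hat\theta_x|>y)\le C\min(\tau+m^{-r},\,y^{-\kappa})+C\min(\pi+m^{-r},\,my^{-\kappa}).$$
Now $\int_0^\infty y^{p-1}\min(a,by^{-\kappa})\,dy=Ca^{1-p/\kappa}b^{p/\kappa}$. For large $r$ we obtain $\|\hat\theta_x-\tilde\theta_x\|_p\le C(w_p+m^{-1})$. This proves the upper bound and the last claim. The lower bound follows from $|\hat\theta_x-\theta_x|\ge|\tilde\theta_x-\theta_x|$, Theorem 4.2 and Lemma 4.5. ∎

**Lemma 4.4.** *There is $c>0$ such that $P(D\le cm)\le C_r(\pi+m^{-r})$ for all $r\ge1$ and $Z\in\mathcal F$.*

**Lemma 4.5.** *Under (H6) with $\kappa>p$, $\sup_{Z\in\mathcal F}\|\hat\theta_x-\theta_x\|_p\ge cw_p$.*

**Corollary 4.2.** *Assume (H1)–(H4), (H6) and $p\ge2$. If $1/\gamma+1/\kappa\le1/p$, then for every bandwidth satisfying (H5),*
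$$\sup_{Z\in\mathcal F}\|\hat\theta_x-\theta_x\|_p=O\big(|b_h|+(nh^d)^{-1/2}\big).$$
*Otherwise this fails for $h^d=n^{-\gamma/(\gamma+2)}$ whenever $b_h=O(m^{-1/2})$, for instance when $X$ and $Y$ are independent.*

**Proof.** In the first case $\gamma,\kappa>p$, so (4.3) applies. Also $\tau\le m^{-\gamma/2}$ and $\pi\le m^{-\gamma}$, whence $w_p\le m^{-1/2}+m^{1/\kappa-1}\le2m^{-1/2}$. In the second case we may assume $\kappa>p$. The stated bandwidth gives $m=t_0$ and $\tau=m^{-\gamma/2}$, so $\sqrt m\,w_p\to\infty$. ∎

## 5 Appendix

We use two standard tools. The first is the covariance inequality $|\operatorname{Cov}(U,U')|\le4\|U\|_\infty\|U'\|_\infty\,\alpha(\sigma(U),\sigma(U'))$; see Rio (2017, Chapter 1). The second is the Paley–Zygmund inequality $P(U\ge EU/2)\ge(EU)^2/(4EU^2)$ for $U\ge0$. We also note that, for nonincreasing $\phi\ge0$, listing the sites by increasing norm gives
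$$\sum_{0<|j|^N\le L}\phi(|j|^N)\le3^N\int_0^L\phi(s)\,ds.\tag{5.1}$$

Let $W$ be a ball centred at $x$, of radius $Ch$, outside which $K((x-\cdot)/h)$ vanishes. Fix $c_K>0$ such that $\{K\ge c_K\}$ has positive measure, and put $B=\{u:K((x-u)/h)\ge c_K\}$. Both $W$ and $B$ have $X$-probability of order $\delta$.

For any fixed $\vartheta\in\mathbb R$, let $\xi_i$ be the centred version of $K_i\psi(Y_i,\vartheta)/(2\|K\|_\infty)$. Put $S=\sum_{i\in I}\xi_i$ and $S_i=S-\xi_i$. Since $|\xi_i|\le1_W(X_i)+C\delta$, (2.2) gives, uniformly in $\vartheta$,
$$|\xi_i|\le1,\qquad E|\xi_i|\le C\delta,\qquad E|\xi_i\xi_j|\le C\delta^2\quad(i\ne j).\tag{5.2}$$

We begin with two auxiliary lemmas. The first uses telescoping by distance, as in Dedecker (1998) and El Machkouri (2011).

**Lemma 5.1.** *Let $t\ge1$, and let $F$ be bounded by $1$ and $(1/t)$-Lipschitz. For $k=1,2$,*
$$\sum_{i\in I}|\operatorname{Cov}(\xi_i^k,F(S_i))|\le CV(t)/t.$$

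**Proof.** Put $L=\max\{t,(t/\delta^2)^{1/(\gamma+1)}\}$. Since $sT(s)$ is nonincreasing, $nL^{-\gamma}=tT(t)\le V(t)/t$.

Fix $i$. Remove from $S_i$ the terms $\xi_j$ with $|j-i|^N\le L$, one at a time, nearest first. The removal of $\xi_j$ changes $F$ by at most $|\xi_j|/t$, and this change depends only on sites at distance at least $|j-i|$ from $i$. By (2.1) and (5.2), its covariance with $\xi_i^k$ is at most $Ct^{-1}\min(\delta^2,|j-i|^{-N\gamma})$ in absolute value. The final value of $F$ contributes at most $CL^{-\gamma}$. By (5.1), the sum in the lemma is at most
$$CnL^{-\gamma}+\frac{Cn}t\int_0^L\min(\delta^2,s^{-\gamma})\,ds.$$
If $t\le t_0$, the integral is at most $L\delta^2=tL^{-\gamma}$. If $t\ge t_0$, then $L=t$, and we use $n\min(\delta^2,s^{-\gamma})\le sT(s)$. ∎

The second lemma is a Fuk–Nagaev inequality for fields. For sequences, see Rio (2017, Chapter 6) and Dedecker et al. (2023). The proof is a tail recursion in the spirit of Burkholder (1973).

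**Lemma 5.2.** *Let $J\subset\mathbb Z^N$ be finite, and let $(\zeta_i)_{i\in J}$ be centred with $|\zeta_i|\le1$. Suppose that, for all $i,j\in J$ and $E\subset J$,*
$$\alpha\big(\sigma(\zeta_i,\zeta_j),\sigma(\zeta_k,k\in E)\big)\le a\operatorname{dist}(\{i,j\},E)^{-N\gamma}.$$
*Let $r\ge1$ be an integer, $t\ge2^N4^r$, and $\Sigma=\sum_{|i-j|^N\le t}|E\zeta_i\zeta_j|$. Then*
$$P\Big(\Big|\sum_{i\in J}\zeta_i\Big|>t\Big)\le C_{r,N,\gamma}\big\{(\Sigma/t^2)^r+a|J|t^{-\gamma-1}\big\}.$$

**Proof.** We may assume $\Sigma\le t^2$. Put $t'=2^{-N}t$, $\ell=\lfloor(4^{-r}t')^{1/N}\rfloor$ and $L=\ell^N\asymp t$. Tile $\mathbb Z^N$ by cubes of side $\ell$ in $2^N$ colours, so that distinct cubes of one colour are more than $\ell$ apart. Fix a colour, and let $Q$ run over the intersections of its cubes with $J$. Write $\zeta_Q=\sum_{i\in Q}\zeta_i$ and $U=\sum_Q\zeta_Q$. By symmetry, it suffices to bound $P(U>t')$.

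Let $s\ge4L$. Let $F$ be $0$ below $3s/4$, $1$ above $s$, and linear in between. Since $|\zeta_Q|\le s/4$,
$$sP(U>s)\le E[UF(U)]\le\sum_QE[\zeta_QF(U-\zeta_Q)]+\frac4s\sum_QE\big[\zeta_Q^2\,1\{U-\zeta_Q>s/2\}\big].\tag{5.3}$$
Expand $\zeta_Q$ and $\zeta_Q^2$, and apply the covariance inequality to each term. The two expectations on the right are at most $4a|Q|L^{-\gamma}$ and $E\zeta_Q^2\,P(U>s/4)+4a|Q|L^{1-\gamma}$ respectively. Hence
$$P(U>s)\le8a|J|L^{-\gamma}s^{-1}+4\Sigma s^{-2}P(U>s/4).$$
Apply this successively with $s=t',t'/4,\dots,t'/4^{r-1}$. ∎

**Proof of Lemma 4.1.** Since $T(ct)\asymp T(t)$ for fixed $c$, it suffices to show that
$$P(|S|>t)\le C_r\big\{\big((m+V(m))/t^2\big)^r+T(t)\big\},\qquad0<t\le m.$$
We may assume $t\ge\sqrt m$, so that $t$ is large. If $t\ge t_0$, apply Lemma 5.2 with $a=2A$. Here $\Sigma\le C(m+V(t))$ by (2.1), (5.1) and (5.2), and $nt^{-\gamma-1}=T(t)$.

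Now let $t\le t_0$ and $8\le s\le t$. Use (5.3) for $S$, with single sites in place of cubes. Bound $1\{S_i>s/2\}$ by $F_1(S_i)$, where $F_1$ is $0$ below $s/4$, $1$ above $s/2$, and linear in between. Then $EF_1(S_i)\le P(S>s/8)$. Lemma 5.1, applied to $F/4$ and $F_1/4$, gives
$$P(S>s)\le CV(s)s^{-2}+Cms^{-2}P(S>s/8).$$
Since $s\le t_0$, we have $V(s)=(\gamma+1)s^2T(s)$. Iterating $r$ times, and repeating the argument for $-S$, proves the claim. ∎

**Proof of Lemma 4.2.** We use Stein's method, as Bolthausen (1982) did for mixing fields. Take $\vartheta=t_{\mathbf n}$. By monotonicity, for $u$ near $x$,
$$E\big[|\psi^2(Y,\vartheta)-\psi^2(Y,\theta_x)|\,\big|\,X=u\big]\le2|\Psi(u,\vartheta)-\Psi(u,\theta_x)|\le C|\vartheta-\theta_x|.$$
Hence $E\xi_i^2/\delta\to s^2:=\Gamma^2\sigma^2/(2\|K\|_\infty)^2$.

Put $U=S/\sqrt m$ and $U_i=S_i/\sqrt m$. If $F,F',F''$ are bounded, Taylor's formula and (5.2) give
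$$E[UF(U)]=m^{-1/2}\sum_iE[\xi_iF(U_i)]+m^{-1}\sum_iE[\xi_i^2F'(U_i)]+O(m^{-1/2}).$$
By Lemma 5.1 with $t=\sqrt m$, the first term is $O(V(m)/m)=o(1)$. By the same lemma and $|U-U_i|\le m^{-1/2}$, the second is $s^2EF'(U)+o(1)$.

For Lipschitz $\phi$, the equation $s^2F'(z)-zF(z)=\phi(z)-E\phi(s\mathcal N)$ has a solution with $F,F',F''$ bounded (Chen et al., 2011, Lemma 2.4). Thus $E\phi(U)\to E\phi(s\mathcal N)$. ∎

**Proof of Lemma 4.3.** Rare long runs are a classical way to show that a mixing condition is sharp; see Doukhan et al. (1994). We use thinned random cubes of several sizes, arranged so that $\mu$ and (2.2) are preserved.

*Step 1: construction.* Take an at most countable family of types $k$. Each has a side $\ell_k$, probabilities $q_k$ and $\rho_k$, and a set $B_k$ with $\mu_k=P(X\in B_k)>0$. Put $s_k=\ell_k^N\rho_k$ and $a_k=q_ks_k$. Suppose that, for a small $\varepsilon=\varepsilon(A)\le1/2$,
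$$\sum_k\frac{a_k}{\mu_k}\le\varepsilon,\qquad\sum_k\frac{a_k\rho_k}{\mu_k^2}\le\varepsilon,\qquad\sum_{k:\,\ell_k>s}a_k\le\varepsilon s^{-N\gamma}\quad(s\ge1).\tag{5.4}$$

All the following random choices are independent. For each $k$, every lattice cube of side $\ell_k$ is active with probability $q_k$ and has a fair random sign. Cubes of different types are regarded as distinct. An active cube marks each of its sites with probability $\rho_k$.

A site with exactly one mark is *attached* to the cube that marked it. It takes the sign of that cube, and $X_i$ is drawn from the density $f1_{B_k}/\mu_k$. Let $a_k'\le a_k$ be the probability of being attached to a cube of type $k$.

Every other site is *free*. It takes its own fair sign, and $X_i$ is drawn from the density
$$f\cdot\Big(1-\sum_ka'_k1_{B_k}/\mu_k\Big)\Big/\Big(1-\sum_ka_k'\Big).$$
Finally, given $X_i=u$ and the sign $e=\pm1$ of the site, draw $Y_i$ from
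$$\Big(1+\frac e2\big(\psi(y,\theta_x)-\Psi(u,\theta_x)\big)\Big)\mu(dy|u).$$
These draws use two independent uniform variables at each site. The field is strictly stationary and $X_i$ has density $f$. The sign is fair and independent of $X_i$, so $Z_i$ has law $\mu$.

Let $M_i$ be the sum of $1/\mu_k$ over the cubes marking $i$. Given the marks, the $X_i$ are independent, with densities at most $((1-\varepsilon)^{-1}+M_i)f$. By (5.4), $EM_i\le\varepsilon$ and $EM_iM_j\le\varepsilon^2+\varepsilon$ for $i\ne j$. For small $\varepsilon$, the density of $(X_i,X_j)$ is therefore at most $Af\otimes f$, which gives (2.2).

Let $\operatorname{dist}(E,E')=s$ and $|E|\le|E'|$. Recompute $(Z_i)_{i\in E}$ by the same rules, ignoring cubes of side greater than $s$. No remaining cube meets both sets, so the result is independent of $(Z_j)_{j\in E'}$. It differs from the original with probability at most $|E|\varepsilon s^{-N\gamma}$. This gives (2.1), so the field is in $\mathcal F$.

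*Step 2: a conditional lower bound.* For $0<u\le\eta$, let $\Delta(u)=G(\theta_x-u)-G(\theta_x+u)\ge0$. If $|\tilde\theta_x-\theta_x|<u$, then $G(\theta_x-u)\ge0\ge G(\theta_x+u)$. Hence
$$|G(\theta_x)|>\Delta(u)\ \Longrightarrow\ |\tilde\theta_x-\theta_x|\ge u.\tag{5.5}$$

Condition on the $\sigma$-field $\mathcal G$ generated by the activations, the marks and all the $X_i$. Partition $I$ into groups: sites attached to the same cube form one group, and each free site forms its own. For a group $Q$, put $D_Q=\sum_{i\in Q}K_i$, and let $H^2=\sum_QD_Q^2\le D^2$.

The contributions of the groups to $G(\theta_x)$ are conditionally independent and bounded by $D_Q$. The sign shifts the conditional mean of $\psi(Y_i,\theta_x)$ by $\pm\frac12(\lambda(X_i)-\Psi(X_i,\theta_x)^2)$, which has size at least $c$ when $X_i\in W$. So the contribution of $Q$ has conditional variance at least $cD_Q^2$. With $\bar G=E[G(\theta_x)|\mathcal G]$, we get
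$$E[G(\theta_x)^2|\mathcal G]\ge\bar G^2+cH^2,\qquad E[G(\theta_x)^4|\mathcal G]\le C(\bar G^4+H^4).$$
By Paley–Zygmund, $P(|G(\theta_x)|\ge cH\,|\,\mathcal G)\ge c$. Also $E[\Delta(u)|\mathcal G]\le CuD$. On $\{D>0\}$, take $u=c'H/D$ with $c'$ small. Markov's inequality and (5.5) yield
$$E|\tilde\theta_x-\theta_x|^p\ge c\,E\big[(H/D)^p1\{D>0\}\big].\tag{5.6}$$

*Step 3: proof of (i).* With no types, the field is independent. By Cauchy–Schwarz, $H/D\ge\nu^{-1/2}$, where $\nu=\#\{i:K_i>0\}$ is binomial with mean of order $m$. So (5.6) gives the lower bound $cm^{-1/2}$.

If $|b_h|\ge m^{-1/2}$, then $E|G(\theta_x)|\ge\Gamma m|b_h|$ and $EG(\theta_x)^2\le Cm^2b_h^2$. Hence $|G(\theta_x)|\ge\Gamma m|b_h|/2$ with probability at least $c$. Since $E\Delta(u)\le Cmu$, (5.5) with $u=c'|b_h|$ gives the lower bound $c|b_h|$.

*Step 4: the contribution of one cube.* Call a type *adapted* to $\mathbf n$ if $B_k=B$, $\ell_k\le\frac12\min_jn_j$ and $1\le s_k\le m$. At least $2^{-N}n$ cubes of such a type lie in $I$. Condition on a given one being active, and let $Q$ be the set of sites attached to it.

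Then $|Q|$ has mean at least $(1-\varepsilon)s_k$ and second moment at most $2s_k^2$. So $D_Q\ge cs_k$ with probability at least $c$. The conditional mean of $M_i$ is at most $\varepsilon+\rho_k/\mu_k$ inside the cube and at most $\varepsilon$ outside it. Thus the conditional mean of $D$ is at most $C\delta(n+s_k/\mu_k)\le Cm$. By Markov's inequality, $D_Q/D\ge cs_k/m$ with conditional probability at least $c$.

Since $H^p\ge\sum_QD_Q^p$, (5.6) gives
$$E|\tilde\theta_x-\theta_x|^p\ge c\,n\sum_{k\text{ adapted}}q_k(s_k/m)^p,\tag{5.7}$$
where $c$ does not depend on which other types are present.

*Step 5: proof of (ii).* Put $\ell(\Lambda)=\lfloor c_0\Lambda^{1/N}\rfloor$, where $c_0\in(0,1)$ ensures $\ell(n)\le\frac12\min_jn_j$. For a given $\mathbf n$ and $\varepsilon'\in(0,1)$, choose adapted types as follows.

If $m\le t_0$, let $\Lambda=\min\{n,(n/\delta)^{1/(\gamma+1)}\}$, so that $\Lambda=n\tau\ge m$. Use one type, with side $\ell(\Lambda)$, $\rho=m/\Lambda$ and $q=\varepsilon'\Lambda/n^2$. Then
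$$a\le\varepsilon'\Lambda\delta/n\le\varepsilon'\min(\delta,\Lambda^{-\gamma}),\qquad a\rho\le\varepsilon'\delta^2,\qquad\ell(\Lambda)^N\rho\asymp m.$$
The right side of (5.7) is at least $c\varepsilon'\tau\asymp\varepsilon'\min(1,R_p)$.

If $m>t_0$, use one type for each integer $k\ge0$ with $\Lambda_k=2^kt_0\le m$. It has side $\ell(\Lambda_k)$, $\rho_k=1$ and $q_k=\varepsilon'\Lambda_k^{-\gamma-1}$. Then $a_k\le\varepsilon'\Lambda_k^{-\gamma}$ and $\sum_ka_k\le C\varepsilon'\delta^2$. By (4.1), the right side of (5.7) is at least
$$c\varepsilon'nm^{-p}\sum_k\Lambda_k^{p-\gamma-1}\asymp\varepsilon'R_p.$$

In both cases (5.4) holds with $C\varepsilon'$ in place of $\varepsilon$, and the types do not depend on $p$. Using (5.7) for both $2$ and $p$ gives $\|\tilde\theta_x-\theta_x\|_p\ge c\sqrt{\varepsilon'}\,u_p$. Finally, pool the types chosen for the indices $\mathbf n_j$, with $\varepsilon'=2^{-j}\varepsilon/C$ for $\mathbf n_j$. The pooled family satisfies (5.4), which proves (ii). ∎

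**Proof of Lemma 4.4.** We may assume $\pi<1$ and that $r\ge\gamma+1$ is an integer. Let $\ell=\lceil\delta^{-1/N}\rceil$. Consider the cubes $2\ell z+\{1,\dots,\ell\}^N$, $z\in\mathbb Z^N$, contained in $I$. Their number is of order $m$.

Let $J_z$ indicate that $X_i\in B$ for some $i$ in cube $z$. The number of such $i$ has mean of order $1$ and, by (2.2), a bounded second moment. So $EJ_z\ge c$. Also $D\ge c_K\sum_zJ_z$.

By (2.1), Lemma 5.2 applies to $J_z-EJ_z$ with $a=2A\ell^{N-N\gamma}\le C\pi m^\gamma$. Take $t=\frac12\sum_zEJ_z\asymp m$. By (5.1) and the inequality $\min(1,y)\le y^{1/(\gamma+1)}$,
$$\Sigma\le Cm+Cm\int_0^t\min\{1,\pi(m/s)^\gamma\}\,ds\le Cm+Cm^2\pi^{1/(\gamma+1)}.$$
Therefore $P(\sum_zJ_z<t)\le C_r(m^{-r}+\pi)$. ∎

**Proof of Lemma 4.5.** Activate each cube of side $\ell$ independently with probability $q$. Let $\omega\le q\ell^N$ be the probability that a site is covered by an active cube. For $y\ge1$ and $\rho\in(0,1]$, put
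$$\nu_1=(1-\rho)\,\mu(\,\cdot\,|X\notin W)+\rho\,\mu(\,\cdot\,|X\in B,Y>y),\qquad\nu_0=\frac{\mu-\omega\nu_1}{1-\omega}.$$
Given the covering, draw the $Z_i$ independently, from $\nu_1$ at covered sites and from $\nu_0$ elsewhere. We claim that this defines a field in $\mathcal F$ if, for a small constant $\varepsilon$,
$$\omega\rho y^\kappa/\delta\le\varepsilon,\qquad\omega(1+\rho/\delta)^2\le\varepsilon,\qquad\omega(\rho+\delta)\le\varepsilon\ell^{-N\gamma}.\tag{5.8}$$

Indeed, (H6) gives $d\nu_1/d\mu\le2+C\rho y^\kappa/\delta$, so $\nu_0$ is a probability measure and the marginal is $\mu$. Under $\nu_1$, the density of $X$ is at most $(2+C\rho/\delta)f$. By Cauchy–Schwarz, the pair densities are at most $\{(1-\omega)^{-1}+\omega(2+C\rho/\delta)^2\}f\otimes f$, which gives (2.2).

Sets of sites at distance at least $\ell$ are independent. For closer sets, generate at each site a maximally coupled pair with laws $\nu_0,\nu_1$. Its coordinates differ with probability at most $C(\rho+\delta)$. Using the $\nu_0$ coordinate throughout $E$ makes these variables independent of those in $E'$, and changes them with probability at most $C|E|\omega(\rho+\delta)$. This gives (2.1).

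In this field, every covered site with $K_i>0$ has $K_i\ge c_K$ and $Y_i>y$. We make two choices of the parameters.

*A nearly empty window.* Take $\ell=2\max_jn_j$, $q=\varepsilon'\pi\ell^{-N}$, $\rho=1/n$ and $y=(m/\pi)^{1/\kappa}$. Since $\pi\delta\le n^{-\gamma}$, (5.8) holds for a small constant $\varepsilon'$.

With probability at least $c\pi$, all of $I$ is covered. Given this, $D>0$ with probability at least $1/2$. In that case $G(y/2)\ge c_1D>0$, so $\hat\theta_x\ge y/2$. Since $y\to\infty$,
$$E|\hat\theta_x-\theta_x|^p\ge c\pi y^p=cm^{p/\kappa}\pi^{1-p/\kappa}.$$

*A cluster of outliers.* Fix a large constant $M$. We may assume that $\tau$ is below a small constant depending on $M$. Otherwise $v_p\ge c$ by (4.2), and Theorem 4.2 already gives the term $\tau^{1/p-1/\kappa}$.

Let $\Lambda=\max\{m,(n/\delta)^{1/(\gamma+1)}\}$. Then
$$\tau=\Lambda^{-\gamma}/\delta,\qquad\tau\le\Lambda/n\le\max(\delta,\tau).$$
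Take $\ell=\lceil(M\Lambda)^{1/N}\rceil$, which is at most $\frac12\min_jn_j$. Take also $q=\varepsilon'\tau/n$, $\rho=m/\Lambda\ge\delta$ and $y=\tau^{-1/\kappa}$. We have
$$\omega\rho\le C_M\varepsilon'\tau\delta=C_M\varepsilon'\Lambda^{-\gamma},\qquad\omega\rho^2/\delta^2\le C_M\varepsilon'\tau n/\Lambda\le C_M\varepsilon',$$
so (5.8) holds for a small constant $\varepsilon'$.

With probability at least $c\tau$, some cube inside $I$ is active. Condition on such a covering. By Chebyshev's inequality, the covered sites have total kernel weight at least $c_KMm/2$ with probability at least $3/4$. Since $\nu_0\le2\mu$, the other sites have total weight at most $Cm$ with probability at least $3/4$, where $C$ does not depend on $M$. On both events,
$$G(y/2)\ge c_1c_KMm/2-Cm>0$$
if $M$ is large enough, so $\hat\theta_x\ge y/2$. Hence $E|\hat\theta_x-\theta_x|^p\ge c\tau y^p=c\tau^{1-p/\kappa}$. ∎
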